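# Soap film smoothing on rough coasts: a critical dimension of 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

When boundary values are unknown, the soap film smoother models them by a cyclic spline in distance along the shore. For a rough coast that distance diverges as the map is refined. We ask how rough the coast can be before accuracy suffers. We consider a domain bounded by one closed curve that has dimension $1<d<2$ uniformly over the relevant scales, with $n$ evenly spread observations and Gaussian noise. Error is mean squared error at the sample points. We show that (i) a suitably tuned soap film has error $O(n^{-2/3}+n^{-1+d/4})$, the minimax rate for functions that have square integrable Laplacian and are Lipschitz along the coast; (ii) for every $C^2$ function with non-zero gradient somewhere on the coast, planes included, the full basis soap film has error at least of order $n^{-1+d/4}$ with high probability, however its smoothing parameters are chosen; (iii) it therefore attains the optimal rate $n^{-2/3}$ for $C^2$ functions exactly when $d\le 4/3$; (iv) a boundary basis enlarged by the two map co-ordinates attains $n^{-2/3}$ for every $d<2$.

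**Keywords:** Boundary spline, convergence rate, finite window smoothing, fractal coastline, Mergelyan approximation, soap film smoother.

## 1 Introduction

The soap film smoother of Wood, Bravington and Hedley (2008) was designed for regions bounded by coasts. It penalizes the squared Laplacian over the region, and represents unknown boundary values by a cyclic penalized spline in distance along the boundary. But distance along a coast is a notoriously unstable quantity. Measured with a ruler of length $\delta$, it grows like $\delta^{1-d}$, with $d$ reported as about 1.25 for western Britain (Mandelbrot, 1967) and about 1.52 for southern Norway (Feder, 1988). Even a plane, followed along such a shore, is a very wiggly function of distance travelled.

This raises three questions.

1. Does the smoother have an error bound that survives refinement of the map?
2. Does roughness of the coast slow its convergence when the true function is perfectly smooth?
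3. If so, can the loss be avoided without smoothing across land?

We answer these for a domain without islands, under the conditions on the coast and design in section 2, with error measured at the sample points. The first and third answers are yes. The second depends on whether $d$ exceeds $4/3$. Up to that value the soap film attains the optimal rate $n^{-2/3}$ over $C^2$ functions. Above it, the full basis soap film converges at the slower rate $n^{-1+d/4}$ for every $C^2$ function with non-zero gradient somewhere on the coast, and is eventually less accurate than the thin plate spline.

We know of no published convergence rate for the soap film with an estimated boundary, and Wood et al. (2008) give none. Rates for thin plate splines are classical (Utreras, 1988). For smoothers with a differential operator penalty, descended from Ramsay (2002), Arnone et al. (2022) study convergence when the boundary conditions are supplied in advance. The closest results with unknown boundary values are those of Doumèche (2026), who obtains minimax rates for approximate solutions of elliptic equations, including a term for the unknown boundary data. These concern Lipschitz domains and an estimator with a Sobolev penalty on a surrounding box, which links the two sides of a peninsula. Binev et al. (2023) and Bonito, Demlow and Siktar (2025) study optimal recovery of solutions of Poisson's equation from finitely many measurements, with boundary data in a Sobolev ball, again on Lipschitz domains. None of this work covers a boundary of dimension above one. Our upper bounds need only a Hölder condition on the curve, and allow arbitrarily thin peninsulas and fjords.

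Section 2 sets out the model and explains informally where $4/3$ comes from. Section 3 proves the upper and lower bounds, and section 4 gives the modified smoother. Examples and discussion follow, and the supporting lemmas are proved in the appendix.

## 2 The motivating coastline model

Identify $\mathbb R^2$ with $\mathbb C$. Let $B$ be a simple closed curve of diameter 1, with interior $\Omega$, parameterized by a homeomorphism $\gamma$ from $\mathbb T=\mathbb R/\mathbb Z$. For a polygon, $t\in\mathbb T$ is distance along the shore divided by total length. Write $f_b=f\circ\gamma$, let $\ell(z)$ be the distance from $z$ to $B$, and let $D(z,a)$ be the disc with centre $z$ and radius $a$.

We observe $y_i=f(x_i)+\epsilon_i$ at fixed points $x_1,\dots,x_n\in\Omega$, with independent $N(0,\sigma^2)$ errors. The empirical measure of the $x_i$ is $\nu_n$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ are the norm and inner product of $L^2(\nu_n)$. Other norms $\|\cdot\|_p$ are for Lebesgue measure on $\Omega$ or $\mathbb T$.

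Let $Hb$ be the harmonic function with boundary values $b$. Let $G\rho$ solve $-\Delta v=\rho$ with $v=0$ on $B$. The soap film smoother $\hat f$ minimizes

$$\|y-v\|_n^2+P(v),\qquad P(v)=\lambda_f\int_\Omega(\Delta v)^2+\lambda_b\int_{\mathbb T}(v_b'')^2, \tag{1}$$

over functions $v=Hb+G\rho$. With the *full basis*, $b$ and $\rho$ are any functions for which $P$ is finite. With a *regression basis*, $b$ is a cyclic cubic spline with $J$ equally spaced knots, and $\rho$ is a combination of the Green's functions with poles at chosen interior knots. These are the constructions of section 4 of Wood et al. (2008).

Fix $1\le d<2$ and $\kappa\ge1$. The upper bounds use two conditions.

**C1.** $|\gamma(s)-\gamma(t)|\le\kappa|s-t|^{1/d}$ for all $s,t$.

**C2.** $\nu_n\{D(z,a)\}\le\kappa a^2$ for all $z$ and all $a\ge n^{-1/3}$.

The lower bounds also require that the coast really is this rough, and that the data cover the region.

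**C3.** $|s-t|\le\kappa\max\{|\gamma(s)-\gamma(t)|,\,n^{-1/3}\}^d$ for all $s,t$.

**C4.** For $\xi\in B$ and $n^{-1/3}\le a\le1$, $D(\xi,a)$ contains a disc of radius $a/\kappa$ in $\Omega$, and another outside $\bar\Omega$.

**C5.** $\nu_n\{D(z,a)\}\ge a^2/\kappa$ for $z\in\bar\Omega$ and $n^{-1/3}\le a\le1$.

No roughness is required below the scale $n^{-1/3}$, so sufficiently detailed polygonal maps of a fractal coast qualify (section 5).

Fix $A>0$. For $j=1,2$, let $\mathcal F_j$ consist of the $f\in C(\bar\Omega)$ with $\|\Delta f\|_2\le A$ such that, on each arc $I$ of $B$, $f$ is within $A(\operatorname{diam}I)^j$ of some polynomial of degree less than $j$ in the map co-ordinates. These classes allow very different values on opposite sides of a thin peninsula. Both contain the class $\mathcal S$ of $C^2$ functions on the plane whose gradient and Hessian have norm at most $A/2$.

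Throughout, $c$ and $C$ are positive constants depending only on $d,\kappa,A,\sigma$, and results hold for $n$ above a threshold depending only on these. The domain and design may vary with $n$.

The following heuristic is made rigorous in section 3. The interior part of the smoother contributes the usual error $n^{-2/3}$. Suppose that the boundary spline resolves stretches of coast of diameter $\delta$. It then spends $\delta^{-d}$ degrees of freedom. Within each stretch $f_b$ oscillates by about $\delta$, in a way that the spline cannot follow. If the resulting error stays within distance $\delta$ of the shore, it affects an area $\delta^{2-d}$, so the boundary contributes

$$\delta^{2}\delta^{2-d}+\delta^{-d}/n .$$

This is smallest for $\delta$ of order $n^{-1/4}$, where it has order $n^{-1+d/4}$. That exceeds $n^{-2/3}$ precisely when $d>4/3$.

The difficult step is keeping the error near the shore. Harmonic measure can be distributed very differently from $dt$, so a boundary error that averages to zero in $t$ may still be felt far out to sea.

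## 3 Theory of soap film smoothers on rough coasts

### 3.1 Three lemmas

Define

$$w_\delta(z)=\{1+\ell(z)/\delta\}^{-1},\qquad \omega_k(g)=\sup_{|s-t|\le1/k}|g(s)-g(t)| .$$

Under C1, for $a\le1$, the points within $a$ of $B$ are covered by $Ca^{-d}$ discs of radius $2a$. Summing over dyadic $a$ and using C2 gives

$$\|w_\delta\|_n^2\le C\delta^{2-d},\qquad n^{-1/3}\le\delta\le1. \tag{2}$$

The first lemma says that any boundary error can be pushed back to the shore by a correction from the spline space.

**Lemma 1 (Confining the boundary error).** Assume C1. Let $k\ge1$ and $\delta=k^{-1/d}$. Let $Q$ be a linear map on $C(\mathbb T)$ with $\|g-Qg\|_\infty\le3\omega_k(g)$ for all $g$. Then there is a linear map $T$ on $C(\mathbb T)$ such that, for all $e$,

$$\|Te\|_\infty\le C\|e\|_\infty,\qquad |H(e-QTe)|\le C\|e\|_\infty\,w_\delta\quad\text{on }\Omega .$$

The second lemma applies to any penalized least squares smoother with quadratic penalty $P$ on a linear space $\mathcal V$. Its fitted values are $Sy$, where $S$ is symmetric, $0\le S\le I$, and

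$$\langle y,(I-S)y\rangle_n=\min_{v\in\mathcal V}\{\|y-v\|_n^2+P(v)\}. \tag{3}$$

In particular

$$\mathbb E\|\hat f-f\|_n^2=\|f-Sf\|_n^2+\frac{\sigma^2}{n}\operatorname{tr}S^2\le\min_{v\in\mathcal V}\{\|f-v\|_n^2+P(v)\}+\frac{\sigma^2}{n}\operatorname{tr}S. \tag{4}$$

**Lemma 2 (Degrees of freedom).**

(a) If a linear map $\Pi:\mathcal V\to\mathbb R^n$ of rank $m$ satisfies $\{v(x_i)-(\Pi v)_i\}^2\le q_iP(v)$ for all $v$ and $i$, then $\operatorname{tr}S\le m+n^{-1}\sum q_i$.

(b) If $\|\cdot\|_n$ is a norm on an $m$-dimensional subspace of $\mathcal V$, and $P(v)\le K\|v\|_n^2$ there, then $\operatorname{tr}S^2\ge m/(1+K)^2$.

The third gives sampling inequalities of the type studied by Narcowich, Ward and Wendland (2005), but without a cone condition on the boundary.

**Lemma 3 (Sampling inequalities).** Let $r\in C(\bar\Omega)$ with $\Delta r\in L^2(\Omega)$.

(a) Assume C2, and suppose that every point of $\Omega$ is within $h=n^{-1/6}$ of a knot or of $B$. If $r$ vanishes on $B$ and at the knots, then $\|r\|_n\le Ch^2\|\Delta r\|_2$.

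(b) Assume C1, C3 and C5. Let $r_b=g-b$, where $|g(s)-g(t)|\le L|s-t|^{1/d}$ and $b$ is absolutely continuous. For $p=1,2$ and $Cn^{-1/3}\le\eta\le1$,

$$\|r_b\|_p\le C\{\eta^{d/2-1}\|r\|_n+\eta^{1+d/2}\|\Delta r\|_2+L\eta+\eta^d\|b'\|_p\}. \tag{5}$$

### 3.2 The convergence rate

**Theorem 1 (Soap film rate).** Assume C1 and C2, and set $\lambda_f=n^{-2/3}$ and $\lambda_b=n^{-(3d+2)/4}$. Use either the full basis, or a regression basis with $J\ge n^{d/4}$ and with every point of $\Omega$ within $n^{-1/6}$ of an interior knot or of $B$. Then

$$\sup_{f\in\mathcal F_1}\mathbb E\|\hat f-f\|_n^2\le C(n^{-2/3}+n^{-1+d/4}).$$

*Proof.* Put $h=n^{-1/6}$, $\delta=n^{-1/4}$ and $k=\delta^{-d}$, so that $\lambda_f=h^4$ and $\lambda_b=\delta^{3d+2}$. Let $g=f_b$. By C1, $\omega_k(g)\le C\delta$. We bound the two terms on the right of (4).

Let $\phi$ be a smooth even probability density supported in $[-1,1]$, and put $\phi_k(t)=k\phi(kt)$. Its derivatives integrate to zero, so for any continuous $g$,

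$$\|(\phi_k*g)^{(m)}\|_\infty\le Ck^m\omega_k(g),\qquad 1\le m\le4. \tag{6}$$

Let $N_j$ be the cyclic cubic B-splines centred at $j/J$, taking any $J\ge k$ in the full basis case. Define

$$Qg=\sum_j(\phi_k*g)(j/J)N_j .$$

Then $Qg(t)$ is an average of values of $g$ within $3/k$ of $t$, so Lemma 1 applies. Also $(Qg)''$ is a convex combination of the scaled second differences of the coefficients, so $\|(Qg)''\|_\infty\le Ck^2\omega_k(g)$ by (6).

Set $e=g-Qg$ and $b=Q(g+Te)$. Then $\|e\|_\infty\le C\delta$, $\omega_k(g+Te)\le C\delta$, and $g-b=e-QTe$. Lemma 1 and (2) give

$$\|H(g-b)\|_n^2\le C\delta^{4-d},\qquad\|b''\|_2^2\le C\delta^{2-4d}. \tag{7}$$

The same construction gives (7) for any $\delta\in[n^{-1/3},1]$.

Now $f=Hg+G(-\Delta f)$. With the full basis take $\rho=-\Delta f$. With a regression basis let $\rho$ be the $L^2$ projection of $-\Delta f$ onto the span of the Green's functions. Then $G(-\Delta f-\rho)$ vanishes at the knots, and by Lemma 3(a) its empirical norm is at most $Ch^2$. In either case $v=Hb+G\rho$ satisfies

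$$\|f-v\|_n^2+P(v)\le C(h^4+\delta^{4-d}).$$

For the trace we apply Lemma 2(a) to a general $v=Hb+G\rho$. Let $\mu_j$ and $\varphi_j$ be the Dirichlet eigenvalues and orthonormal eigenfunctions of $-\Delta$. The Dirichlet heat kernel is bounded by that of the plane, so $\sum_je^{-\tau\mu_j}\varphi_j(z)^2\le(4\pi\tau)^{-1}$. Taking $\tau=1/\mu$ gives $\sum_{\mu_j\le\mu}\varphi_j(z)^2\le C\mu$. Integrating over $\Omega$, and summing dyadically, give respectively

$$\#\{j:\mu_j\le h^{-2}\}\le Ch^{-2},\qquad\sum_{\mu_j>h^{-2}}\mu_j^{-2}\varphi_j(z)^2\le Ch^2. \tag{8}$$

Truncating the eigenfunction expansion of $G\rho$ at $h^{-2}$ is therefore a map of rank at most $Ch^{-2}$. Its squared error at any point is at most $Ch^2\|\rho\|_2^2\le Ch^{-2}P(v)$.

For the harmonic part, let $Q$ now be piecewise linear interpolation at $\lceil k\rceil$ equally spaced points, with $T$ from Lemma 1. The error $e=b-Qb$ satisfies $\|e\|_\infty\le k^{-3/2}\|b''\|_2$. The map $b\mapsto HQ(b+Te)$ has rank at most $\lceil k\rceil$, and approximates $Hb$ with squared error at most $Ck^{-3}\lambda_b^{-1}w_\delta^2P(v)$. By Lemma 2(a) and (2),

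$$\operatorname{tr}S\le C(h^{-2}+k+k^{-3}\lambda_b^{-1}\delta^{2-d})\le C(h^{-2}+\delta^{-d}).$$

Substituting in (4) completes the proof. □

**Remarks.**

1. With $d=1$ the theorem gives the rate $n^{-2/3}$ on every rectifiable boundary, with a constant that depends on its length. For a family of increasingly detailed maps satisfying C1 with one $d$ and $\kappa$, the bound does not depend on the map.

2. Using the maximum principle in place of Lemma 1 would replace $\delta^{4-d}$ by $\delta^2$ in (7). The resulting rate, $n^{-2/(2+d)}$, misses $n^{-2/3}$ for every $d>1$.

### 3.3 Lower bounds

**Theorem 2 (Limits for any method).** Assume C1–C5. Every estimator $\tilde f$ satisfies

$$\sup_{f\in\mathcal S}\mathbb E\|\tilde f-f\|_n^2\ge cn^{-2/3},\qquad\sup_{f\in\mathcal F_1}\mathbb E\|\tilde f-f\|_n^2\ge cn^{-1+d/4}.$$

Hence the rate in Theorem 1 is minimax over $\mathcal F_1$.

*Proof.* Suppose that all sums $\sum_{j=1}^N\pm v_j$ lie in a class, and that the eigenvalues of the matrix $(n\langle v_i,v_j\rangle_n)$ lie in $[c,C]$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then bounds the minimax risk below by $cN/n$.

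By C4, $\Omega$ contains a disc of radius $1/\kappa$. For small $h$ it therefore contains the disjoint supports of $N\ge ch^{-2}$ translates of $\psi(z/h)$, where $\psi$ is a fixed smooth bump equal to 1 near the origin. Take $h=n^{-1/6}$ and multiply these bumps by $c_0h^2$, with $c_0$ a small constant. Their signed sums lie in $\mathcal S$, and their squared empirical norms have order $h^6=1/n$ by C2 and C5. This gives the first bound.

For the second put $\delta=n^{-1/4}$, and choose a maximal set of points $\xi_j\in B$ at least $M\delta$ apart, where $M\ge4$. By C3 there are at least $c(M\delta)^{-d}$ of them. By C4 there are discs $D(\zeta_j,\delta/\kappa)\subset D(\xi_j,\delta)$ outside $\bar\Omega$. Let $v_j$ be the real or imaginary part of $c_0\delta^4(z-\zeta_j)^{-3}$, whichever has the larger empirical norm. Cutting it off smoothly inside the exterior disc gives, on the whole plane,

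$$|v_j|+\delta|\nabla v_j|\le Cc_0\delta(1+|z-\zeta_j|/\delta)^{-3}.$$

Every signed sum is harmonic in $\Omega$ and has Lipschitz constant at most $Cc_0$, so lies in $\mathcal F_1$ when $c_0$ is small. By C5 and C2,

$$\|v_j\|_n^2\ge cc_0^2\delta^4,\qquad|\langle v_i,v_j\rangle_n|\le Cc_0^2\delta^4(1+|\zeta_i-\zeta_j|/\delta)^{-3}.$$

The off-diagonal entries in each row sum in absolute value to at most $Cc_0^2\delta^4M^{-3}$. For a large constant $M$ the diagonal dominates. Since $\delta^4=1/n$, the risk is at least $c\delta^{-d}/n$. □

The functions in the second bound have large curvature near the shore, so one might hope that the soap film does better on smooth functions. It does not.

**Theorem 3 (Smoothness does not help).** Assume C1–C5 with $1<d<2$. Let $f\in\mathcal S$ satisfy $|\nabla f(\xi_0)|\ge\alpha>0$ at some $\xi_0\in B$, and allow constants to depend also on $\alpha$. Then, with probability at least $1-\exp(-cn^{d/4})$, the full basis smoother satisfies

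$$\inf_{\lambda_f,\lambda_b>0}\|\hat f-f\|_n^2\ge cn^{-1+d/4}.$$

*Proof.* Put $\delta=n^{-1/4}$. We first show that the risk is at least $c\delta^{4-d}=c\delta^{-d}/n$ for each fixed pair of smoothing parameters, and then treat all pairs simultaneously. Below, $\theta$ denotes a small constant, chosen afresh at each use.

*Small $\lambda_b$.* Suppose that $\lambda_b\le\delta^{3d+2}$. A trigonometric polynomial $b$ of degree at most $\delta^{-d}$ has $\|b'\|_2\le C\delta^{-d}\|b\|_2$ and $\|b''\|_2\le C\delta^{-2d}\|b\|_2$. Apply (5) to $r=-Hb$, with $g=0$, $p=2$ and $\eta=\theta\delta$. The last term can be absorbed on the left, so

$$P(Hb)\le C\delta^{2-d}\|b\|_2^2\le C\|Hb\|_n^2 .$$

Lemma 2(b) gives $\operatorname{tr}S^2\ge c\delta^{-d}$, as required.

*Small $\lambda_f$.* Suppose that $\lambda_f\le\delta^{2d}$. Take the disjoint bumps from the proof of Theorem 2, with $h=\delta^{d/2}$. Their span has dimension at least $c\delta^{-d}$. On it, $P(v)\le C\|v\|_n^2$, by C5 and $\lambda_f\le h^4$. Again $\operatorname{tr}S^2\ge c\delta^{-d}$.

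*The remaining case.* Suppose that $\lambda_b>\delta^{3d+2}$ and $\lambda_f>\delta^{2d}$. We bound the bias. Let $u$ be the fit to noise-free data, and put $r=f-u$, $g=f_b$ and $b=u_b$. Define

$$\Lambda=\min\{1,\lambda_b^{1/(3d+2)}\}\ge\delta,\qquad k=\Lambda^{-d},\qquad\mathcal E=\|g-b\|_1+\Lambda^{d/2-1}\|r\|_n .$$

We need three estimates.

First, compare $u$ with $f-Hg+H\tilde b$. Here $\tilde b$ is given by (7) at scale $\Lambda$ if $\lambda_b\le1$, and is the constant $g(0)$ otherwise. Minimality of $u$ gives $P(u)\le C(\lambda_f+\Lambda^{4-d})$, and hence

$$\|\Delta r\|_2\le C(1+\Lambda^{2-d/2}\delta^{-d}). \tag{9}$$

Second, we show that

$$\|b'\|_1\le Ck(\Lambda+\mathcal E). \tag{10}$$

Perturbing $u$ by a harmonic function gives $\lambda_b\int b''\beta''=\langle r,H\beta\rangle_n$ for every smooth $\beta$. Let $e$ be smooth with $\|e\|_\infty\le1$. Apply Lemma 1 with $Q$ equal to convolution with $\phi_k$, and put $\beta=QTe$. By (2), and because $\lambda_b\ge\Lambda^{3d+2}$,

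$$\left|\int b''(e-\beta)''\right|\le C\lambda_b^{-1}\Lambda^{1-d/2}\|r\|_n\le Ck^4\mathcal E .$$

Writing $b=g+(b-g)$ and using (6),

$$\left|\int b''\beta''\right|=\left|\int(\phi_k*b)^{(4)}\,Te\right|\le Ck^4(\Lambda+\mathcal E).$$

Thus $b^{(4)}$ is a measure of total variation at most $Ck^4(\Lambda+\mathcal E)$. Now apply the interpolation inequality

$$\|v'\|_1\le C\{k\|v\|_1+k^{-3}\|v^{(4)}\|_{TV}\}$$

to $v=b-\phi_k*g$. Together with (6), this proves (10).

Third, we show that

$$\Lambda\le C\mathcal E. \tag{11}$$

There is an interval $I_0\subset\mathbb T$, of length at least $c$, on whose image $|\nabla f|\ge\alpha/2$. Let $I\subset I_0$ have length $a^d$, where $n^{-1/3}/\theta\le a\le\theta$. On $\gamma(I)$, $f$ is within $Ca^2$ of an affine function of slope at least $\alpha/2$. So, for any number $m$, the points $\gamma(t)$ with $t\in I$ and $|g(t)-m|\le\theta a$ lie in a rectangle with sides $Ca$ and $C\theta a$. Cover it with $C/\theta$ discs of radius $\theta a$. By C3, the corresponding $t$ have measure at most $C\theta^{d-1}a^d$. Because $d>1$, we can fix $\theta$ so that this is at most $|I|/2$.

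Taking $m$ to be a value of $b$ on $I$, we obtain

$$ca|I|\le\int_I|g-m|\le\int_I|g-b|+|I|\int_I|b'| .$$

Sum over disjoint intervals $I$ filling at least half of $I_0$. This gives $ca\le\mathcal E+a^d\|b'\|_1$ whenever $Cn^{-1/3}\le a\le c$. With $a=\theta\Lambda$ for a new $\theta$, (10) yields

$$c\theta\Lambda\le\mathcal E+C\theta^d(\Lambda+\mathcal E).$$

Since $d>1$, a small enough $\theta$ gives (11).

Now apply (5) with $p=1$ and $\eta=\theta\delta\le\Lambda$. By (9),

$$\eta^{1+d/2}\|\Delta r\|_2\le C\theta(\delta+\delta^{1-d/2}\Lambda^{2-d/2})\le C\theta\Lambda .$$

Using (10) and then (11),

$$\mathcal E\le C\eta^{d/2-1}\|r\|_n+C\theta(\Lambda+\mathcal E)\le C\eta^{d/2-1}\|r\|_n+C\theta\mathcal E .$$

For small $\theta$ the last term is absorbed. So $\|r\|_n\ge c\delta^{1-d/2}\mathcal E\ge c\delta^{2-d/2}$, and the squared bias is at least $c\delta^{4-d}$.

*All pairs simultaneously.* The null space of $P$ consists of the constants. The usual formula for the influence matrix (Wahba, 1990, chapter 1) is therefore

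$$I-S=Z\{I+Z^{\mathrm T}(K_f/\lambda_f+K_b/\lambda_b)Z\}^{-1}Z^{\mathrm T}.$$

Here $K_f$ and $K_b$ are fixed positive semi-definite matrices, and the columns of $Z$ are an orthonormal basis of the vectors summing to zero. The entries of $S$ lie in $[-1,1]$, and are ratios of polynomials of degree at most $n$ in $(1/\lambda_f,1/\lambda_b)$, with a common positive denominator.

Comparing each entry with each multiple of $n^{-2}$ in $[-1,1]$ amounts to finding the signs of at most $3n^4$ such polynomials. A set of $N$ polynomials of degree at most $n$ in two variables has at most $C(Nn)^2$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Choosing one $S$ for each pattern gives at most $Cn^{10}$ influence matrices, such that every other is within $1/n$ of one of them in operator norm.

For each chosen $S$, the error $\|S(f+\epsilon)-f\|_n$ is an $n^{-1/2}$-Lipschitz function of $\epsilon$. Its variance is at most $\sigma^2/n$, and its second moment is at least $cn^{-1+d/4}$. By Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorems 3.20 and 5.6), it is at least $cn^{-1/2+d/8}$, except with probability $\exp(-cn^{d/4})$. Take a union bound over the chosen matrices.

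Finally, constants are fitted exactly, so we may assume that $|f|\le A$ on $\Omega$. Then $\|y\|_n\le C$ except with probability $e^{-n/2}$, and replacing any $S$ by its representative changes the error by at most $C/n$. □

**Remarks.**

1. The infimum is inside the probability, so the bound applies to GCV, REML, and even to selection using the true $f$.

2. Since $\mathcal S\subset\mathcal F_1$, Theorems 1–3 show that, under C1–C5, the full basis soap film can attain the rate $n^{-2/3}$ over $\mathcal S$ if and only if $d\le4/3$. For $d>4/3$ its best rate is exactly $n^{-1+d/4}$ at each function covered by Theorem 3.

## 4 A modified boundary construction

The loss arises because a smooth function of position is a rough function of $t$. To first order that roughness is known: it is the roughness of the co-ordinates $\gamma_1(t)$ and $\gamma_2(t)$ of the coast. This suggests a varying coefficient model (Hastie and Tibshirani, 1993) for the boundary values,

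$$b(t)=\sum_{j=1}^JN_j(t)\{\beta_{j0}+\beta_{j1}\gamma_1(t)+\beta_{j2}\gamma_2(t)\}. \tag{12}$$

The $N_j$ are the cyclic cubic B-splines used above. Each of the $3J$ basis functions is supported on one stretch of shore, and is extended into $\Omega$ by solving Laplace's equation, just as in the original method.

**Theorem 4 (Optimal rate on rough coasts).** Assume C1. In (1), use the boundary model (12) with $J=\lceil n^{1/3}\rceil$, omit the boundary penalty, and set $\lambda_f=n^{-2/3}$. With the full interior basis, for every design,

$$\sup_{f\in\mathcal F_2}\mathbb E\|\hat f-f\|_n^2\le Cn^{-2/3}.$$

The same holds with interior knots as in Theorem 1, provided that C2 holds.

*Proof.* The support of $N_j$ is mapped by $\gamma$ to an arc of diameter at most $CJ^{-1/d}$. On this arc $f$ is within $CJ^{-2/d}$ of an affine function, whose coefficients we use in (12). The $N_j$ are non-negative and sum to one, so

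$$\|f_b-b\|_\infty\le CJ^{-2/d}\le Cn^{-1/3}.$$

By the maximum principle the same bound holds for $H(f_b-b)$. Choosing $\rho$ as in Theorem 1 makes the first term on the right of (4) at most $Cn^{-2/3}$. For the second, apply Lemma 2(a), retaining the harmonic part exactly and truncating the interior part as in (8). This gives $\operatorname{tr}S\le3J+Cn^{1/3}$. □

The tuning does not require knowledge of $d$. Under C1–C5, Theorem 2 shows that the rate is minimax over both $\mathcal S$ and $\mathcal F_2$.

### 4.1 Comparison with alternative approaches

The thin plate spline with $\lambda=h^4=n^{-2/3}$ also has risk $O(n^{-2/3})$ over $\mathcal S$. To see this in the present setting, cut $f$ off outside a neighbourhood of $\Omega$ to make its penalty bounded. Then apply (4) and Lemma 2(a), using affine approximation on squares of side $h$. By the Bramble–Hilbert lemma, the squared pointwise error is at most $Ch^2$ times the thin plate energy, so $\operatorname{tr}S\le Ch^{-2}$.

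Consequently, for $d>4/3$ and any function covered by Theorem 3, the risk of the full basis soap film exceeds that of the thin plate spline by a factor of at least $cn^{d/4-1/3}$. But the thin plate bound needs $f$ to be smooth across land. Theorem 4 gives the same rate over $\mathcal F_2$, with a constant that does not depend on how closely different parts of the shore approach each other.

## 5 Some examples

Start with a square. Repeatedly replace each edge by four edges, each $p$ times as long, forming the usual outward von Koch spike. For $1/4<p<1/2$ the limit has dimension $d=\log4/\log(1/p)$.

Rescale the $m$th polygon to diameter 1, and parameterize it by normalized arc length. For $j\le m$, an arc of parameter length $4^{-j}$ has diameter of order $p^j$. These polygons are quasicircles with a constant depending only on $p$ (Rohde, 2001). Hence C1, C3 and C4 hold, with $\kappa$ depending only on $p$, once $p^m\le n^{-1/3}$. They also hold for the limit curve. Independent uniform sample locations satisfy C2 and C5 with probability tending to one, by Chernoff's bound on a grid of discs.

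The table gives the exponent $\vartheta$ in the best worst-case rate $n^{-\vartheta}$ over $\mathcal S$.

| $p$ | $d$ | Full basis soap film | Modified smoother |
|---|---|---|---|
| $1/3$ | 1.262 | 2/3 | 2/3 |
| $2^{-3/2}$ | 4/3 | 2/3 | 2/3 |
| 0.40 | 1.513 | 0.622 | 2/3 |
| 0.45 | 1.736 | 0.566 | 2/3 |

The reported dimensions of western Britain and southern Norway fall on opposite sides of the threshold. Those figures describe finite ranges of scale, and we do not claim that either coast satisfies C1–C5 with a small $\kappa$.

## 6 Discussion

The two parts of a soap film compete for degrees of freedom. At the tuning of Theorem 1, the interior uses of order $n^{1/3}$ and the coast of order $n^{d/4}$, and $d=4/3$ is where the coast takes over. If the truth is only Lipschitz along the shore, no method can avoid this cost. If it is smoother, the cost comes from the boundary spline, and (12) removes it.

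The results have some limits. They concern a single boundary loop and error at the sample points. Theorem 3 is proved for the full basis only. The smoothing parameters in Theorem 1 depend on $d$, and we have not shown that GCV or REML finds them. Finally, the differences between exponents are modest, and we have not measured their effect at practical sample sizes.

## Appendix. Analytical details

**Smoothing a harmonic function at the shore.** Lemma 1 rests on the following result. Its kernel is adapted from the key lemma in the proof of Mergelyan's theorem (Rudin, 1987, chapter 20), in which a Cauchy kernel is imitated by a function whose singularities lie on a nearby continuum.

**Lemma A.** For $0<R\le1/2$ there is a linear map $M$, on the functions harmonic in $\Omega$ and continuous on $\bar\Omega$, with the following properties. If $|v|\le1$, then

(i) $|v-Mv|\le Cw_R$ on $\Omega$;

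(ii) the oscillation of $Mv$ on any arc of $B$ of diameter at most $a\le R/20$ is at most $C\{\log(R/a)\}^{-1/2}$.

The constants are absolute.

*Proof.* Mollify the indicator of $\{z\in\Omega:\ell(z)>2R\}$ at radius $R$, to obtain $\chi$. Put $\mu=\Delta(\chi v)$. This is supported where $R\le\ell\le3R$, and $|\mu|\le CR^{-2}$ by the gradient estimate for harmonic functions. Moreover

$$\chi v(z)=\frac1{2\pi}\int\log|z-\zeta|\,\mu(\zeta)\,d\zeta .$$

Cover the set $\{\zeta\in\Omega:R\le\ell(\zeta)\le3R\}$ by grid squares of side $R$. For each square choose $\xi\in B$ within $5R$ of all its points. Let $B_\xi$ be an arc of $B$ running from $\xi$ to its first meeting with the circle $|z-\xi|=R$. Let $\Phi$ map the complement of $B_\xi$ in the Riemann sphere conformally onto the unit disc, with $\Phi(\infty)=0$.

In the variable $u=(z-\xi)/R$ we have $\Phi=\sum_{j\ge1}c_ju^{-j}$ for $|u|>1$, with $|c_j|\le1$. The capacity of a continuum is at least a quarter of its diameter, so after a rotation $c_1\ge1/4$. Thus $|u\Phi-c_1|\le1/9$ for $|u|\ge10$. By the minimum principle, $|\Phi|\ge c$ for $|u|\le20$.

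For $\zeta$ in the square, $\log\{(z-\zeta)\Phi(z)/R\}$ is analytic in $1/u$ and uniformly bounded for $|u|\ge10$. Matching its first three Taylor coefficients gives uniformly bounded numbers $a_0,a_1,a_2$, depending on $\zeta$, such that

$$K_\zeta(z)=\log\{|z-\zeta||\Phi(z)|/R\}-\operatorname{Re}\{a_0+a_1\Phi(z)+a_2\Phi(z)^2\}$$

is $O(|u|^{-3})$ for $|u|\ge10$. Its gradient is then $O(R^{-1}|u|^{-4})$ for $|u|\ge11$. Everywhere off $B_\xi$,

$$|K_\zeta(z)|\le C(1+|z-\zeta|/R)^{-3}\{1+\log^+(R/|z-\zeta|)\}. \tag{13}$$

Define

$$Mv=\chi v-\frac1{2\pi}\int K_\zeta\,\mu(\zeta)\,d\zeta .$$

This is harmonic in $\Omega$, because $K_\zeta(z)-\log|z-\zeta|$ is. Integrating (13), and using $|z-\zeta|\ge\ell(z)-3R$, proves (i).

Next let $\Gamma$ be a path in $\Omega$, of diameter less than $a\le R/10$ and lying within $R/2$ of $B$. Fix $z_0\in\Gamma$. On $\Gamma$ we have $\chi v=0$. By the gradient bound, squares with $|z_0-\xi|>15R$ contribute at most $Ca/R$ in total to the oscillation of $Mv$. There are boundedly many other squares. For these, $|z-\zeta|\ge R/2$ and $|\Phi|\ge c$ on $\Gamma$, so it suffices to bound the oscillation of $\Phi$.

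We use the length–area method. Since $\int|\Phi'|^2=\pi$, the Cauchy–Schwarz inequality gives a radius $s\in(a,R/3)$ for which the image $\Sigma$ of $\{|z-z_0|=s\}\setminus B_\xi$ has length at most

$$\tau=\{2\pi^2/\log(R/3a)\}^{1/2}.$$

We may assume that $\tau\le1/2$, since $|\Phi|<1$. If the circle misses $B_\xi$, then $B_\xi$, being connected and of diameter at least $R$, lies outside it. The maximum principle then bounds the oscillation by $2\tau$.

Otherwise every component of $\Sigma$ tends to the unit circle, so $\Sigma$ lies within $\tau$ of that circle. The segment from $0$ to any point of $\Phi(\Gamma)$ must meet $\Sigma$. Hence $\Phi(\Gamma)$ also lies within $\tau$ of the unit circle, and its radial projection is an arc of length at most $2\tau$. In both cases the oscillation of $\Phi$ is at most $C\tau$, so that of $Mv$ on $\Gamma$ is at most $C\{\log(R/a)\}^{-1/2}$.

By Carathéodory's theorem, $\bar\Omega$ is homeomorphic to the closed disc, with $\Omega$ corresponding to its interior. Points of $\Omega$ near a given boundary point can therefore be joined by paths of small diameter, and $Mv$ extends continuously to $B$. Each boundary arc is a uniform limit of interior paths, which gives (ii). □

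**Proof of Lemma 1.** Take $R=N\delta$, with $N$ a large constant. If $R>1/2$, then $w_\delta\ge c$ on $\Omega$, and $T=0$ suffices. Otherwise regard $M$ as acting on boundary values. It is bounded on $C(\mathbb T)$ by (i). By C1 and (ii),

$$\|(I-Q)Me\|_\infty\le3\omega_k(Me)\le C\{\log(N/\kappa)\}^{-1/2}\|e\|_\infty .$$

Fix $N$ so that this is at most $\|e\|_\infty/2$. The equation

$$\tilde e-(I-Q)M\tilde e=e$$

then has a unique solution, linear in $e$, with $\|\tilde e\|_\infty\le2\|e\|_\infty$. Put $Te=M\tilde e$. Then $e-QTe=\tilde e-M\tilde e$, and (i) gives the result. □

**Proof of Lemma 2.** (a) Give $\mathcal V$ the seminorm $P^{1/2}$, and form the associated Hilbert space. The functional $v\mapsto v(x_i)-(\Pi v)_i$ has a representer of squared norm at most $q_i$. Let $\Psi$ be the Gram matrix of these representers. If $y$ is orthogonal to the range of $\Pi$, then (3) gives

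$$\langle y,Sy\rangle_n\le\sup_v\{2\langle y,v-\Pi v\rangle_n-P(v)\}=n^{-2}y^{\mathrm T}\Psi y .$$

These directions contribute at most $n^{-1}\operatorname{tr}\Psi\le n^{-1}\sum q_i$ to $\operatorname{tr}S$. The other $m$ directions contribute at most $m$.

(b) For $v$ in the subspace, use $v/(1+K)$ as a trial function in (3), with $y=v$. This gives $\langle v,Sv\rangle_n\ge\|v\|_n^2/(1+K)$. By the min–max principle, $S$ has $m$ eigenvalues of at least $1/(1+K)$. □

**Proof of Lemma 3.** Let $\eta\le1$ and $\theta\le1/64$. Take $z,z'\in\bar\Omega$ with $|z-z'|\le\theta\eta$, and put $D=D(z,\eta)$ and $U=D\cap\Omega$. We first show that, with an absolute constant,

$$|r(z)-r(z')|\le C\Big\{\theta^{1/4}\sup_U|r|+\operatorname*{osc}_{B\cap D}r+\eta\|\Delta r\|_{L^2(U)}\Big\}. \tag{14}$$

The complement of $U$ is connected, so its Dirichlet problem is solvable. Let $v$ be harmonic in $U$ and equal to $r$ on $\partial U$. The Green's function of $U$ at $(\zeta,\zeta')$ is at most $(2\pi)^{-1}\log(2\eta/|\zeta-\zeta'|)$. Hence $|r-v|\le C\eta\|\Delta r\|_{L^2(U)}$.

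If $\ell(z)\ge\theta^{1/2}\eta$, the gradient estimate for $v$ gives (14). Otherwise both points lie within $2\theta^{1/2}\eta$ of some $\xi\in B$. We use Beurling's estimate (Garnett and Marshall, 2005, section III.9): if the complement of $U$ contains a continuum joining $\xi$ to $\partial D(\xi,s)$, then the harmonic measure of $\partial U\setminus D(\xi,s)$, seen from $\zeta$, is at most $C(|\zeta-\xi|/s)^{1/2}$. With $s=\eta/2$, it shows that $v(z)$ and $v(z')$ are each within $\operatorname{osc}_{B\cap D}r+C\theta^{1/4}\sup_U|r|$ of $r(\xi)$. This proves (14).

Now let $W_j$ be the closed squares of a grid of side $\eta$ that meet $\bar\Omega$, and let $W_j^*$ be the concentric squares of side $3\eta$. Let $m_j=|r(z_j)|$ be the maximum of $|r|$ on $W_j\cap\bar\Omega$. Let $o_j$ be the oscillation of $r$ on $B\cap W_j^*$, taken as zero if this set is empty. For any $z_j'\in\bar\Omega$ within $\theta\eta$ of $z_j$, (14) gives

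$$m_j\le|r(z_j')|+C\Big\{\theta^{1/4}\sum_{W_i\subset W_j^*}m_i+o_j+\eta\|\Delta r\|_{L^2(W_j^*\cap\Omega)}\Big\}. \tag{15}$$

(a) Take $\eta=h/\theta$, and let $z_j'$ be a knot or boundary point. Then $r(z_j')=o_j=0$. Square (15) and sum over $j$. For a small absolute constant $\theta$, the terms in $m_i$ are absorbed, leaving $\sum m_j^2\le C\eta^2\|\Delta r\|_2^2$. By C2, $\|r\|_n^2\le C\eta^2\sum m_j^2$, which proves (a).

(b) For non-negative sequences $a=(a_j)$ define

$$\mathcal N(a)=\Big\{\eta^d\sum_jw_\eta(z_j)^pa_j^p\Big\}^{1/p}.$$

Neighbouring weights are comparable. So applying $\mathcal N$ to (15) again allows the terms in $m_i$ to be absorbed, for a small absolute constant $\theta$.

The covering argument for (2) gives $\sum w_\eta(z_j)^2\le C\eta^{-d}$. Hence, by Cauchy–Schwarz when $p=1$ and directly when $p=2$,

$$\mathcal N(a)\le C\eta^{d/2}\Big(\sum a_j^2\Big)^{1/2}.$$

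The last term of (15) therefore contributes at most $C\eta^{1+d/2}\|\Delta r\|_2$. Let $z_j'$ be the design point in $D(z_j,\theta\eta)$ at which $|r|$ is smallest. By C5, $r(z_j')^2\le C\eta^{-2}\int_{W_j^*}r^2\,d\nu_n$. These terms contribute at most $C\eta^{d/2-1}\|r\|_n$.

At most $C\eta^{-d}$ of the $W_j^*$ meet $B$. For each of these, C3 places $\gamma^{-1}(W_j^*)$ in an interval $I_j$ of length at most $C\eta^d$. By C1, $\gamma(I_j)$ lies within $C\eta$ of $W_j$, so the intervals have bounded overlap. Since $o_j\le CL\eta+\int_{I_j}|b'|$, Hölder's inequality gives

$$\mathcal N(o)\le C(L\eta+\eta^d\|b'\|_p).$$

Finally, the squares that meet $B$ have weights bounded below, and preimages under $\gamma$ of measure at most $C\eta^d$. So $\|r_b\|_p\le C\mathcal N(m)$, and (5) follows. □
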